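# Thouless Time and a Trace Formula for the Dissipative Spectral Form Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the dissipative spectral form factor (DSFF) of a spatially extended system approaches that of the complex Ginibre ensemble (GinUE). The model is an $N\times N$ complex Gaussian matrix whose variances form a symmetric stochastic matrix $S$, with entries between $N^{-1-\kappa}$ and $N^{-1+\kappa}$ for a small absolute $\kappa>0$. For the connected DSFF, with a smooth filter in the bulk of the spectrum, we prove one asymptotic formula that holds at *every* complex time $\tau$, including the Heisenberg time and the plateau. It equals the GinUE curve plus a sum over the classical return probabilities, $\operatorname{Tr}S^n-1$, with explicit nonnegative weights concentrated at $n\sim|\tau|^2$. For positive semidefinite $S$ with spectral gap $\gamma$, the Thouless time is therefore $\gamma^{-1/2}$, up to a factor $N^{\varepsilon}$. On a diffusive $d$-dimensional lattice of side $L$, with many orbitals per site and a weak all-to-all coupling, the quadratic ramp is preceded by the law $L^d|\tau|^{2-d}$. In one dimension this is a *linear* ramp. Lastly, we prove the filtered GinUE ramp and plateau for an arbitrary matrix of norm at most $N^\kappa$ perturbed by Ginibre noise.

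*Introduction.* Chaotic open quantum systems are expected to have the spectral correlations of Ginibre matrices [1]. Li, Prosen and Chan [2] proposed the DSFF as a probe of these correlations on all scales (see [3] for an earlier two-dimensional form factor). They found a quadratic ramp and a plateau for GinUE. They conjectured that chaotic systems follow this curve once $|\tau|$ is large enough, and raised the question of the deviations at earlier times. Such deviations have since been observed numerically [4,5]. A theory of them should say when the universal curve begins, what precedes it, and what the complex time measures in the underlying dynamics.

Rigorous results on the DSFF have concerned ensembles without spatial structure. Cipolloni and Grometto [6] treat i.i.d. matrices for $|\tau|\ll N^{2/7}$, using the central limit theorem of [8,9]. Akemann, Byun and Oh [7] solve the elliptic Ginibre ensemble. The related number variance of i.i.d. matrices is studied in [10,11].

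For non-Hermitian band matrices, known results include the fluctuations of analytic statistics [12], the circular law [13], and the local statistics of a Gaussian block ring [14]. Local statistics are also known for deformed Ginibre matrices [15,16]. Local limits do not determine the DSFF, which sums over all $N^2$ pairs of eigenvalues and has a connected part of order at most $N$.

In this letter we answer the three questions above for Gaussian matrices with a variance profile. All proofs are in the Supplementary Material.

*Spectral form factor of extended systems.* We first recall the picture for closed systems. If $S$ is the matrix of classical transition probabilities, the diagonal approximation predicts $K(t)\approx t\operatorname{Tr}S^t$ before the Heisenberg time [17–19]. The linear ramp starts when $\operatorname{Tr}S^t$ has relaxed to one, at a Thouless time governed by the inverse gap of $S$. For diffusion in $d$ dimensions, it is preceded by the Altshuler–Shklovskii law $L^dt^{1-d/2}$ [20]. Erdős and Knowles [21] proved the corresponding mesoscopic formulas for Hermitian band matrices.

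For complex spectra this reasoning is unavailable, because $\tau$ is not the time of any evolution generated by the matrix.

*Dissipative spectral form factor.* Let $z_1,\dots,z_N$ be the eigenvalues of a random matrix and write $\tau\cdot z=\operatorname{Re}(\bar\tau z)$. Given a real smooth filter $\chi$, the connected DSFF is

$$
K_c(\tau)=\mathbb E\Big|\sum_j f_\tau(z_j)\Big|^2-\Big|\mathbb E\sum_j f_\tau(z_j)\Big|^2,\qquad f_\tau(z)=\chi(z)e^{i\tau\cdot z}.\tag{1}
$$

The filter selects the bulk of the spectrum, as in [5]. Except in Theorem 2, $\chi\not\equiv0$ is fixed and compactly supported in the open unit disc. With $L^2$ norms, the filtered version of the GinUE curve of [2] is

$$
K_{\rm Gin}(\tau)=\frac{\|\chi\|^2}{\pi}\,N\big(1-e^{-|\tau|^2/4N}\big)+\frac{\|\nabla\chi\|^2}{4\pi}.\tag{2}
$$

*Spatially extended dissipative systems.* Let $X$ have independent, centered, circular complex Gaussian entries with $\mathbb E|X_{ij}|^2=S_{ij}$, where

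$$
S=S^T,\qquad \sum_jS_{ij}=1,\qquad N^{-1-\kappa}\le S_{ij}\le N^{-1+\kappa}.\tag{3}
$$

Thus $S$ defines a classical Markov chain, whose relaxation time may grow as a power of $N$. Put $m_z=\sqrt{1-|z|^2}$ and

$$
\mathsf C(z,w)=\begin{pmatrix}z\bar w&m_zm_w\\ m_zm_w&\bar zw\end{pmatrix},\qquad
c_n(\tau)=\frac1{16\pi^2n}\iint\Delta f_\tau(z)\overline{\Delta f_\tau(w)}\operatorname{Tr}\mathsf C(z,w)^n\,d^2z\,d^2w.\tag{4}
$$

These weights depend neither on $N$ nor on $S$.

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, uniformly in $S$ satisfying (3) and in all $\tau\in\mathbb C$,*

$$
K_c(\tau)=K_{\rm Gin}(\tau)\big(1+O(N^{-\kappa})\big)+\sum_{n\ge2}c_n(\tau)\big(\operatorname{Tr}S^n-1\big).\tag{5}
$$

*The implied constant depends only on $\chi$.*

Firstly, the classical dynamics enters (5) only through its return probabilities. For $S_{ij}=1/N$ the sum vanishes, which identifies (2) as the GinUE value.

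Secondly, the weights are nonnegative, $c_1=0$, and $\sum_nc_n(\tau)=\|\nabla f_\tau\|^2/4\pi$. For $|\tau|\ll\sqrt N$, Eq. (5) therefore becomes

$$
K_c(\tau)=(1+o(1))\sum_nc_n(\tau)\operatorname{Tr}S^n.\tag{6}
$$

This is the dissipative counterpart of $t\operatorname{Tr}S^t$.

Thirdly, under the normalized weights, $n/|\tau|^2$ converges in law to a strictly positive random variable as $|\tau|\to\infty$. The DSFF at complex time $\tau$ thus counts classical orbits of period $t\sim|\tau|^2$. In this sense the quadratic ramp is the familiar linear ramp, expressed in the variable $\sqrt t$.

*Thouless time.* Let $\gamma$ be the difference between the two largest eigenvalues of $S$.

**Corollary 1.** *Assume (3), and let $S$ be positive semidefinite.*

1. *For each fixed $\varepsilon>0$, $K_c(\tau)=(1+O(N^{-\kappa}))K_{\rm Gin}(\tau)$ for all $|\tau|\ge N^\varepsilon\gamma^{-1/2}$.*
2. *If $|\tau|\to\infty$ and $|\tau|=O(\gamma^{-1/2})$, then $\liminf K_c(\tau)/K_{\rm Gin}(\tau)>1$.*

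This proves the conjecture of [2] for the connected filtered DSFF of these models, and locates the onset of the GinUE curve.

*Diffusive lattice models.* Place $W$ orbitals on each site of $(\mathbb Z/L\mathbb Z)^d$, so that $N=WL^d$. Let $\mathsf P$ be the walk that jumps to each neighbour with probability $D/2$ and otherwise stays. Here $d$ and $0<D\le1/(2d)$ are fixed. With $J_n$ the $n\times n$ matrix of ones, take

$$
S=(1-N^{-\kappa})\,\mathsf P\otimes\frac{J_W}W+N^{-\kappa}\frac{J_N}N,\qquad L^{d+2}\le N^\kappa.\tag{7}
$$

The rate of the all-to-all term is negligible compared with the diffusive gap, which has order $L^{-2}$. With $\mathsf K_1$ the modified Bessel function, define

$$
\Psi(a)=\frac1{4\pi}\int\chi(z)^2\,a\,m_z\,\mathsf K_1(a\,m_z)\,d^2z.
$$

**Corollary 2.** *For the model (7), as $L\to\infty$ and $|\tau|\to\infty$ at any relative rate,*

$$
K_c(\tau)=(1+o(1))\Big[K_{\rm Gin}(\tau)+|\tau|^2\sum_{j\in\mathbb Z^d\setminus\{0\}}\Psi\Big(\frac{2\pi\sqrt D\,|j|\,|\tau|}L\Big)\Big].\tag{8}
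$$

*In particular, for $1\ll|\tau|\ll L$,*

$$
K_c(\tau)=(1+o(1))\,\frac{\Gamma(1+d/2)}{4\pi(\pi D)^{d/2}}\Big(\int\frac{\chi(z)^2}{m_z^{d}}\,d^2z\Big)L^d|\tau|^{2-d}.\tag{9}
$$

There are three regimes: the law (9) up to $|\tau|\sim L$, the quadratic ramp up to $|\tau|\sim\sqrt N$, and the plateau. The first regime is a linear ramp for $d=1$, a constant for $d=2$, and a decay for $d\ge3$. Viewed as a two-dimensional gas, the spectrum has the quadratic structure factor of GinUE only at wavelengths below $1/L$.

*Arbitrary systems with weak noise.* The late-time part of Theorem 1 follows from a statement that assumes no structure. Let $G$ be a GinUE matrix with entry variance $1/N$, and let $\operatorname{tr}=N^{-1}\operatorname{Tr}$. For an $N\times N$ matrix $B$, define

$$
\psi(B)=\max_{r\ge0}\big[\operatorname{tr}\log(B^*B+r)-r\big],\tag{10}
$$

and denote the maximizer by $\omega(B)^2$. Given $A$, put $q(z)=\partial_z\partial_{\bar z}\psi(A-z)$. In the bulk, where $\omega(A-z)>0$, the function $q/\pi$ plays the role of the density of states of $A+G$.

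**Theorem 2.** *There are absolute constants $\kappa_0,C_0>0$ with the following property. Fix $0<\kappa\le\kappa_0$ and put $\Lambda=N^\kappa$. Let $A$ be deterministic with $\|A\|\le\Lambda$. Let $\chi$ be real, supported in $\mathcal B=\{z:\omega(A-z)\ge1/\Lambda\}$, and satisfy $|\partial^\alpha\chi|\le C_\alpha\Lambda^{|\alpha|}$ for all $\alpha$. Then the matrix $A+G$ satisfies, for all $\tau\in\mathbb C$,*

$$
K_c(\tau)=\frac N\pi\int\chi^2q\,\big(1-e^{-|\tau|^2/4Nq}\big)\,d^2z+O\Big(\Lambda^{C_0}\big[1+N^{-1/3}\min(|\tau|^2,N)\big]\Big).\tag{11}
$$

*Moreover, $\mathbb E\sum_jf_\tau(z_j)=O(1)$ for $|\tau|\ge\Lambda^{C_0}$.*

Since $\|A\|$ may be as large as $N^\kappa$, the noise may be polynomially weak relative to the system.

*Discussion.* The proof joins two overlapping ranges of time.

At late times, we start from the partial Schur decomposition and determinant duality, as in Maltsev and Osman [15]. We split the two-point function, at all separations and with exponentially small error, into a smooth function and a narrow correlation hole. The smooth part is invisible at large $|\tau|$, and a screening sum rule fixes the weight of the hole.

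At early times, we show that the last small fraction of the noise hardly affects the statistic. What remains is a two-resolvent computation of the kind used in [9].

Our results have several restrictions. The exponent $\kappa$ is small and has not been optimized. The lower bound in (3) excludes strictly banded profiles, and the filter excludes the spectral edge. Real and non-Gaussian entries are not covered by Theorem 1.

---

# Supplementary Material

The proofs are arranged as follows.

- A. Shifted Ginibre matrices
- B. The two-point function at all separations
- C. Late times: proof of Theorem 2
- D. Overlap of approximate eigenvectors
- E. Early times
- F. Classical modes: proofs of Theorem 1 and the corollaries

Throughout, $N$ is large and $\Lambda=N^\kappa$. Exponents $C$ in $\Lambda^C$ and $N^C$ are absolute and may change from line to line. We choose $\kappa$ last, so that each $\Lambda^C$ is negligible against the fixed powers of $N$ that occur. Multiplicative constants may depend on $\kappa$ and on the filter.

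A smooth function is *tame* if its derivatives of every order $k\ge0$ are bounded by $C_k\Lambda^{C(1+k)}$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $F_\eta(B)=\log\det(B^*B+\eta^2)$. For a matrix $Y$ with eigenvalues $z_j$, Girko's formula reads

$$
\sum_jf(z_j)=\frac1{4\pi}\int\Delta f(z)\,F_0(Y-z)\,d^2z .
$$

## A. Shifted Ginibre matrices

Śniady's comparison theorem [22] and Szarek's estimate [23] give the following bound (see [24, Section 3]). For every deterministic $B$, the $k$-th smallest singular value of $B+G$ is at most $r$ with probability at most $(CNr/k)^{2k^2}$. Consequently

$$
\mathbb E\,\#\{\text{singular values of }B+G\text{ in }[0,r]\}\le CNr,\qquad \mathbb E\|(B+G)^{-1}\|\le CN.\tag{A1}
$$

Put $\Gamma_s(B)=\mathbb E(B+\sqrt s\,G)^{-1}$. Part (a) below compares a determinant with its second moment, an idea developed for general profiles in [13].

**Lemma 1.** *Let $B=U\operatorname{diag}(a_i)V^*$ be a singular value decomposition, with all $a_i>0$ in (b) and (c).*

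*(a) $|\mathbb EF_0(B+G)-N\psi(B)|\le CN^{2/3}$. For $\eta\ge N^{-1/3}$, $\ \log\mathbb Ee^{F_\eta(B+G)}\le N\psi(B)+CN\eta$.*

*(b) $\Gamma_s(B)=V\operatorname{diag}(b_i)U^*$ with $0\le b_i\le1/a_i$, and $\|\Gamma_s(B)\|_2^2\le2N/s$.*

*(c) With $\omega=\omega(B/\sqrt s)$, we have $\sum_i\big(a_ib_i-\frac{a_i^2}{a_i^2+s\omega^2}\big)^2\le CN^{2/3}$.*

*(d) $\operatorname{Var}F_0(B+G)\le C\log N$.*

*Proof.* (a) Let $e_k$ be the elementary symmetric polynomials in the $a_i^2$. Expanding the determinant gives

$$
\mathcal Z:=\mathbb Ee^{F_0(B+G)}=\sum_ke_{N-k}\frac{k!}{N^k}=\int_0^\infty Ne^{-Nr}\det(B^*B+r)\,dr .
$$

Integrating over $r\ge\omega(B)^2$ gives $\mathcal Z\ge e^{N\psi}$. Since $e_{N-k}(k/N)^ke^{-k}\le e^{N\psi}$, Stirling's formula gives $\mathcal Z\le CN^2e^{N\psi}$.

The function $F_\eta$ is $\sqrt N/\eta$-Lipschitz in $\|\cdot\|_2$. Jensen's inequality, Gaussian concentration and (A1) give

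$$
\mathbb EF_0\le\log\mathcal Z\le\log\mathbb Ee^{F_\eta}\le\mathbb EF_\eta+\eta^{-2}\le\mathbb EF_0+CN\eta+\eta^{-2}.
$$

Taking $\eta=N^{-1/3}$ proves the first claim, and the second then follows.

(b) Unitary invariance gives $\Gamma_s(UBV^*)=V\Gamma_s(B)U^*$, so we may take $B=\operatorname{diag}(a_i)$. Diagonal unitaries and complex conjugation show that $\Gamma_s(B)$ is real and diagonal.

Regard $\mathcal F=\mathbb EF_0(B+\sqrt sG)$ as a function of $u_i=\log a_i^2$. Then $\partial_{u_i}\mathcal F=a_ib_i$. As a function of complex diagonal entries, $\mathcal F$ is plurisubharmonic and depends only on their moduli. It is therefore convex in $u$. The determinant is affine in each entry, so averaging over the phase of the $i$-th entry gives $\mathcal F=\mathbb E\max(u_i+\alpha,\beta)$, where $\alpha,\beta$ do not depend on $u_i$. Thus $0\le a_ib_i\le1$.

For anti-Hermitian $E$ we have $\Gamma_s(e^EBe^E)=e^{-E}\Gamma_s(B)e^{-E}$. On anti-Hermitian directions, the derivative $D\Gamma_s$ therefore multiplies the entry $(i,j)$ by $-(b_i+b_j)/(a_i+a_j)$. This has modulus at least $b_ib_j$, because $a_ib_i\le1$ and $a_jb_j\le1$. Summing over a real orthonormal basis of directions gives

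$$
\|D\Gamma_s\|_2^2\ge\sum_{i,j}b_i^2b_j^2=\|\Gamma_s\|_2^4 .
$$

Let $G_t$ be matrix Brownian motion with $G_1=G$. The process $\Gamma_{s-t}(B+G_t)$ is a martingale, bounded on compact subsets of $[0,s)$ by (A1). By Itô's formula and Jensen's inequality, $y(t)=\mathbb E\|\Gamma_{s-t}(B+G_t)\|_2^2$ satisfies $y'\ge y^2/2N$. It does not blow up before time $s$, so $y(0)\le2N/s$.

(c) By scaling take $s=1$. In the variables $u$, the gradient of $N\psi$ has components $p_i=a_i^2/(a_i^2+\omega^2)$ and is locally Lipschitz. It is constant where $\omega=0$. Where $\omega>0$, the Hessian is

$$
\operatorname{diag}\big(p_i(1-p_i)\big)+\frac{ww^T}{\sum_i(a_i^2+\omega^2)^{-2}},\qquad w_i=\frac{p_i}{a_i^2+\omega^2},
$$

which has norm at most $5/4$. Convexity of $\mathcal F$ and (a) give, for every $h$,

$$
\nabla\mathcal F\cdot h\le\mathcal F(u+h)-\mathcal F(u)\le p\cdot h+|h|^2+CN^{2/3}.
$$

Take $h=(\nabla\mathcal F-p)/2$.

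(d) The Itô isometry gives, for $0<s_1\le1$,

$$
\mathbb E\operatorname{Var}\big(F_0(B+G_1)\mid G_{1-s_1}\big)=\frac2N\int_0^{s_1}\mathbb E\|\Gamma_s(B+G_{1-s})\|_2^2\,ds.\tag{A2}
$$

Take $s_1=1$. For $s\ge N^{-4}$ use (b). For smaller $s$ use (A1) and the following consequence of (b):

$$
N^{-1}\|\Gamma_s(Y)\|_2^2\le\min\big(2/s,\|Y^{-1}\|^2\big)\le\sqrt{2/s}\,\|Y^{-1}\|.\qquad\square\tag{A3}
$$

We also need a formula for the average $\mathbb E_V$ over uniformly distributed orthonormal pairs $V=(v_1,v_2)\in\mathbb C^N\oplus\mathbb C^N$. A $2\times2$ matrix acts on this space by tensoring with the identity. For a positive definite $\mathcal Q$ and a polynomial $\mathfrak p$,

$$
\mathbb E_V\big[\mathfrak p(V)e^{-N\langle V,\mathcal QV\rangle}\big]=cN^4\frac{(N-1)!(N-2)!}{N^{2N}}\int\frac{e^{iN\operatorname{Tr}P}\langle\mathfrak p\rangle}{\det(\mathcal Q+iP)}\,dP.\tag{A4}
$$

Here $c$ is absolute, $P$ runs over Hermitian $2\times2$ matrices, and $\langle\mathfrak p\rangle$ is given by Wick's rule with covariance $N^{-1}(\mathcal Q+iP)^{-1}$. To obtain (A4), note that the measure $\delta(V^*V-1)\,dV$ has mass $\pi^{2N-1}/((N-1)!(N-2)!)$. Write the delta function as a Fourier integral and integrate over $V$.

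By the min–max principle, $\mathcal Q^{-1/2}P\mathcal Q^{-1/2}$ has $N$ eigenvalues of modulus at least $\|P\|/\|\mathcal Q\|$. Hence

$$
|\det(\mathcal Q+iP)|\ge\det\mathcal Q\,\Big(1+\frac{\|P\|^2}{\|\mathcal Q\|^2}\Big)^{N/2},\qquad
\mathbb E_Ve^{-N\langle V,\mathcal QV\rangle}\le\frac{Ce^{-2N}\|\mathcal Q\|^4}{\det\mathcal Q}.\tag{A5}
$$

The first bound also justifies the Fourier inversion.

## B. The two-point function at all separations

Let $A$ and $\mathcal B$ be as in Theorem 2. Note that $\omega\le1$ and $\mathcal B\subset\{|z|\le\Lambda+1\}$. Call a function *regular* at a point if it is holomorphic and bounded by $\Lambda^C$ on a complex ball of radius $\Lambda^{-C}$ around that point. Here a complex variable and its conjugate are treated as independent.

Write $A_z=A-z$. On $\mathcal B$, the number $\omega^2$ solves $\operatorname{tr}(A_z^*A_z+\omega^2)^{-1}=1$, and the derivative of the left side in $\omega^2$ is at most $-1$. Thus $\omega^2$ and $\psi(A_z)=:\psi(z,\bar z)$ are regular at each point of $\mathcal B$. Freezing the maximizer in (10) gives a lower bound for the Laplacian, and so

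$$
\Lambda^C\ge q(z)\ge\omega^2\operatorname{tr}\big[(A_z^*A_z+\omega^2)^{-1}(A_zA_z^*+\omega^2)^{-1}\big]\ge\Lambda^{-C}.\tag{B1}
$$

Let $\rho_1$ and $\rho_2$ be the intensities of eigenvalues and of ordered pairs of distinct eigenvalues of $A+G$.

**Proposition 1.** *On $\mathcal B$ and $\mathcal B^2$ respectively,*

$$
\rho_1=N\rho_1^{\rm sm}+O(e^{-\sqrt N}),\qquad\rho_2=N^2\rho_2^{\rm sm}-\rho^{\rm loc}+O(e^{-\sqrt N}).
$$

*All these functions are real, and $\rho_1^{\rm sm},\rho_2^{\rm sm}$ are tame. There is a real function $a$, with $|a|\le\Lambda^C$, such that*

$$
\big|\rho^{\rm loc}(z,w)-N^2a(z)e^{-Nq(z)|z-w|^2}\big|\le\Lambda^CN^{3/2}e^{-N|z-w|^2/\Lambda^C}.\tag{B2}
$$

We use Laplace's method in a form that requires no expansion coefficients.

**Lemma 2.** *Let $\Phi(x,p)$ and $\mathfrak a(x,p)$ be regular at $(0,p_0)$, with $x\in\mathbb C^k$ and all dimensions fixed. Suppose that $\nabla_x\Phi(0,p_0)=0$ and that*

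$$
\operatorname{Re}\Phi(x,p_0)\le\operatorname{Re}\Phi(0,p_0)-\Lambda^{-C}|x|^2
$$

*for small real $x$. Let $r=\Lambda^{-C_1}$ with $C_1$ large, and let $\mathcal O\subset\mathbb R^k$ lie between the centered balls of radii $r$ and $2r$. Then the critical point continues to a regular function $x(p)$, and*

$$
\int_{\mathcal O}e^{N\Phi}\mathfrak a\,dx=N^{-k/2}e^{Nh(p)}b(p),\qquad h(p)=\Phi(x(p),p),
$$

*with $b$ regular at $p_0$.*

*Proof.* The real part of the Hessian is at most $-\Lambda^{-C}$. By Cauchy's estimates this persists, up to a factor $2$, on a complex ball of radius $\Lambda^{-C}$. The implicit function theorem gives $x(p)$. Shrink the ball in $p$ so that $|x(p)|\le r^2$.

Deform the contour to $x+\vartheta(|x|/r)x(p)$, where $\vartheta$ is smooth, equals one on $[0,1/2]$, and vanishes on $[1,\infty)$. Taylor expansion at $x(p)$ gives $\operatorname{Re}\Phi\le\operatorname{Re}h(p)-\Lambda^{-C}|x|^2$ on this contour. Hence $|b|\le\Lambda^C$. The function $b$ is holomorphic by its definition. $\square$

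*Proof of Proposition 1.* Write $\delta=z_1-z_2$, $Z=\operatorname{diag}(z_1,z_2)$ and $p=(z_1,\bar z_1,z_2,\bar z_2)$. Put $A_a=A-z_a$, $\psi_a=\psi(A_a)$, $\omega_a=\omega(A_a)$ and $\Omega=\operatorname{diag}(\omega_1^2,\omega_2^2)$.

**Step 1: an exact formula.** In the partial Schur decomposition, the matrix acts on an orthonormal pair $V$ by $\left(\begin{smallmatrix}z_1&\xi\\0&z_2\end{smallmatrix}\right)$. The Jacobian is $|\delta|^2\prod_a|\det(Y'-z_a)|^2$, where $Y'$ is the compression of the matrix to $V^\perp$. This gives [15]

$$
\rho_2=\frac{N^{2N}|\delta|^2}{\pi^3(N-1)!(N-2)!}\int d^2\xi\;\mathbb E_V\big[e^{-N\langle V,\mathcal HV\rangle}\mathcal D_V\big],\qquad
\langle V,\mathcal HV\rangle=|A_1v_1|^2+|A_2v_2-\xi v_1|^2 .\tag{B3}
$$

Here $\mathcal D_V=\mathbb E\prod_a|\det(A'+G'-z_a)|^2$. The matrix $A'$ is the compression of $A$ to $V^\perp$, and $G'$ is Ginibre of size $N-2$ with entry variance $1/N$. The duality formula [15,25] states that

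$$
\mathcal D_V=\frac{N^4}{\pi^4}\int_{\mathbb C^{2\times2}}e^{-N\operatorname{Tr}QQ^*}\det\mathcal M'\,dQ,\qquad
\mathcal M'=\begin{pmatrix}Q&A'-Z\\-(A'-Z)^*&Q^*\end{pmatrix},
$$

where $A'-Z$ means $1\otimes A'-Z\otimes1$. Let $\mathcal M$ be the same matrix with $A$ in place of $A'$.

**Step 2: localization of the integrals.** Taking the Schur complement of the second block gives

$$
\det(\mathcal H+\Omega)=\det(A_2^*A_2+\omega_2^2)\,\det\!\big(A_1^*A_1+\omega_1^2+|\xi|^2\omega_2^2(A_2A_2^*+\omega_2^2)^{-1}\big).
$$

Therefore

$$
\frac{e^{N\operatorname{Tr}\Omega}}{\det(\mathcal H+\Omega)}\le e^{-N(\psi_1+\psi_2)}\big(1+\Lambda^{-C}|\xi|^2\big)^{-N}.\tag{B4}
$$

Next put $\mathfrak e(Q)=\|QQ^*-\Omega\|+\|Q^*Q-\Omega\|+\|[Z,Q]\|$. We claim that

$$
e^{-N\operatorname{Tr}QQ^*}|\det\mathcal M|\le\exp\big\{N(\psi_1+\psi_2)-N\Lambda^{-C}\min(\mathfrak e^2,\mathfrak e)\big\}.\tag{B5}
$$

View $\mathcal M\mathcal M^*$ as a $4\times4$ block matrix. Its diagonal blocks are $r_\alpha+A_aA_a^*$ and $r_\alpha+A_a^*A_a$. The four numbers $r_\alpha$ are the squared row and column norms of $Q$, so $\sum r_\alpha=2\operatorname{Tr}QQ^*$. The off-diagonal blocks are scalars. Up to signs and conjugation, the nonzero ones are $(QQ^*)_{12}$, $(Q^*Q)_{12}$, $\delta Q_{12}$ and $\delta Q_{21}$.

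Let $c$ be the largest of these scalars, joining diagonal blocks $D_1$ and $D_2$. Fischer's inequality and a Schur complement bound $|\det\mathcal M|^2$ by the product of the four diagonal determinants, multiplied by $(1-|c|^2/\|D_1\|\|D_2\|)^N$. By concavity,

$$
\operatorname{tr}\log(A_a^*A_a+r)-r\le\psi_a-\Lambda^{-C}\min\big(|r-\omega_a^2|^2,|r-\omega_a^2|\big).
$$

These two estimates give (B5) when all $r_\alpha\le2$. Otherwise $\mathfrak e$ is at most $\Lambda^C$ times the largest deviation $|r_\alpha-\omega_a^2|$, and the diagonal determinants alone give (B5).

The bound (B5) also holds for $\mathcal M'$, with an extra factor $N^C$. Indeed, compression does not increase the ordered singular values, so $\det(r+A_a'^*A_a')\le N^2\det(r+N^{-1}+A_a^*A_a)$. By (A5), (B4) and (B5), any region $\mathfrak e\ge\Lambda^{-C}$ contributes $O(e^{-\sqrt N})$ to (B3).

Where $\|\mathcal M^{-1}\|\le\Lambda^C$, we use Jacobi's identity

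$$
\det\mathcal M'=\det\mathcal M\cdot\mathfrak p(V),\qquad\mathfrak p(V)=\det\big[(1_4\otimes V)^*\mathcal M^{-1}(1_4\otimes V)\big].
$$

Fix a base point $p_0$ and let $\Omega_0$ be the value of $\Omega$ there. Apply (A4) with $\mathcal Q=\mathcal H+\Omega_0$. The factorials cancel, and the corresponding part of (B3) becomes

$$
cN^8|\delta|^2\int e^{N(\Phi_F+\Phi_B)}\langle\mathfrak p\rangle\,dQ\,d^2\xi\,dP,\tag{B6}
$$

where

$$
\Phi_F=-\operatorname{Tr}QQ^*+\tfrac1N\log\det\mathcal M,\qquad
\Phi_B=\operatorname{Tr}(\Omega_0+iP)-\tfrac1N\log\det(\mathcal H+\Omega_0+iP).
$$

The polynomial $\mathfrak p$ is an $8\times8$ determinant of quadratic forms. In Wick's rule, each cycle produces one trace and at least one factor $1/N$. Thus $|\langle\mathfrak p\rangle|\le\Lambda^C$ for all $\xi$ and Hermitian $P$. The amplitude and both phases are regular at the base points used below, because the matrices involved have inverses bounded by $\Lambda^C$ there.

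For $p$ near $p_0$, the phase $\Phi_B$ has the critical point $\xi=0$, $\Omega_0+iP=\Omega$, with value $-\psi_1-\psi_2$. At $p_0$ it satisfies the quadratic bound of Lemma 2, by (A5) and (B4). The same estimates allow us to restrict $(\xi,P)$ to a ball of radius $r=\Lambda^{-C_1}$, with error $O(e^{-\sqrt N})$. Replacing $\Omega$ by $\Omega_0$ in (B4) costs at most $\exp(N\Lambda^C|p-p_0|)$, which is harmless when $|p-p_0|$ is a sufficiently high power of $1/\Lambda$.

**Step 3: separated points.** Suppose that $|\delta|\ge\Lambda^{-C_2}$ at $p_0$, for any fixed $C_2$. The determinant of $\mathcal M'$ is unchanged when $Q$ is multiplied by a diagonal unitary. We may therefore integrate out two phases and take $Q_{11},Q_{22}>0$. If $\mathfrak e$ is small, then $Q$ is within $\Lambda^C\mathfrak e$ of $\operatorname{diag}(\omega_1,\omega_2)$. At this matrix $\|\mathcal M^{-1}\|\le\Lambda^C$, and $\Phi_F$ is critical with value $\psi_1+\psi_2$.

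Lemma 2 applies to (B6) in $6+2+4=12$ real variables. The critical value vanishes for actual pairs $(z_1,z_2)$, and hence for complexified $p$ as well. Thus $\rho_2=N^2b(p)+O(e^{-\sqrt N})$ near $p_0$, with $b$ regular.

The same computation with one vector treats $\rho_1$. There is no $\xi$, the matrices $Q$ and $P$ are scalars, and the prefactor is $cN^2$. The two variables $|Q|$ and $P$ give $\rho_1=Nb+O(e^{-\sqrt N})$, with $b$ regular.

**Step 4: nearby points.** Take the base point $z_1=z_2=z_0\in\mathcal B$, so that $\Omega_0=\omega_0^2$ is scalar. Write $Q=R^{1/2}U$ with $R>0$ and $U$ unitary. Then $dQ=c\,dR\,dU$. By Step 2 we may restrict to $\|R-\omega_0^2\|_2\le r$. For arbitrary $2\times2$ matrices $Z,\tilde Z$, define

$$
\mathcal W_V(Z,\tilde Z)=\int_{\|R-\omega_0^2\|_2\le r}e^{-N\operatorname{Tr}R}\det\begin{pmatrix}R^{1/2}&A'-Z\\-(A'^*-\tilde Z)&R^{1/2}\end{pmatrix}dR .
$$

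The restricted $Q$-integral equals $c\int\mathcal W_V(Z,UZ^*U^*)\,dU$.

The polynomial $\mathcal W_V$ is invariant under simultaneous conjugation by $\mathrm U(2)$, and hence by $\mathrm{GL}_2(\mathbb C)$. Every such polynomial is a polynomial in $\operatorname{Tr}Z$, $\det Z$, $\operatorname{Tr}\tilde Z$, $\det\tilde Z$ and $\operatorname{Tr}Z\tilde Z$. This follows from the fact that traces of words generate the invariants [26], together with the Cayley–Hamilton theorem. Now

$$
\operatorname{Tr}ZUZ^*U^*=|z_1|^2+|z_2|^2-|\delta|^2|U_{12}|^2,
$$

and $|U_{12}|^2$ is uniform on $[0,1]$. We obtain the exact identity

$$
|\delta|^2\int\mathcal W_V(Z,UZ^*U^*)\,dU=\int_0^{|\delta|^2}\mathcal W_V(Z_t,\tilde Z_t)\,dy,\qquad
Z_t=\begin{pmatrix}z_1&t\\0&z_2\end{pmatrix},\quad\tilde Z_t=\begin{pmatrix}\bar z_1&0\\-t&\bar z_2\end{pmatrix},\quad y=t^2 .
$$

This removes the degenerate integration over $U$.

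Apply Jacobi's identity and (A4) as in Step 2. Then apply Lemma 2 in the ten real variables $(R,\xi,P)$, with parameters $(p,t)$. At the base point $(p_0,0)$, the required bound for $\Phi_F$ is (B5) with $Q=R^{1/2}$. Conjugation by $\operatorname{diag}(1,-1)$ shows that the result is even in $t$. Therefore

$$
\rho_2=N^3\int_0^{|\delta|^2}e^{Nh(p,y)}b(p,y)\,dy+O(e^{-\sqrt N}),\tag{B7}
$$

with $h$ and $b$ regular at $(p_0,0)$.

We next identify $h$. The critical value of $\Phi_F$ is a holomorphic, unitarily invariant function of $(Z,\tilde Z)$ on a ball around $(z_0,\bar z_0)$. Each homogeneous term of its Taylor series is an invariant polynomial. The critical value therefore depends only on the five invariants above. For diagonal matrices it equals $\sum_a\psi(Z_{aa},\tilde Z_{aa})$.

It follows that $h(p,0)=0$. At $y=|\delta|^2$, the pair $(Z_t,\tilde Z_t)$ has the same invariants as $(\operatorname{diag}(z_1,z_2),\operatorname{diag}(\bar z_2,\bar z_1))$. Hence

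$$
h(p,|\delta|^2)=\psi(z_1,\bar z_2)+\psi(z_2,\bar z_1)-\psi_1-\psi_2=-q(z_1)|\delta|^2+O(\Lambda^C|\delta|^3).
$$

Thus $h=-y\,\tilde q(p,y)$, where $\tilde q$ is regular and equals $q(z_1)$ when $\delta=y=0$. By (B1), $\operatorname{Re}\tilde q\ge\Lambda^{-C}$ on a smaller complex ball in $p$, for $0\le y\le y_0=\Lambda^{-C}$.

Split the integral in (B7) as $\int_0^{y_0}-\int_{|\delta|^2}^{y_0}$. The first part gives $N^2$ times a regular function. Call the second part $\rho^{\rm loc}$. In it, $\tilde q$ and $b$ differ by at most $\Lambda^C\sqrt y$ from their values at $z_2=z_1$, $y=0$. Replacing them by those values costs at most

$$
\Lambda^CN^3\int_{|\delta|^2}^\infty\big(\sqrt y+Ny^{3/2}\big)e^{-Ny/\Lambda^C}dy .
$$

This proves (B2) near the diagonal, with $a=b/q$ evaluated there.

**Step 5: patching.** Step 4 covers $|\delta|\le2\Lambda^{-C_2}$ for some $C_2$, and Step 3 covers the rest. In Step 3 set $\rho^{\rm loc}=0$. Then (B2) holds there for any $|a|\le\Lambda^C$, since $N|\delta|^2\ge N\Lambda^{-C}$. Take real parts and combine the local decompositions with a tame partition of unity. Cauchy's estimates show that the smooth parts are tame. $\square$

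## C. Late times: proof of Theorem 2

We first allow any real tame $\chi$ supported in $\mathcal B$. Put $\tau_0=\Lambda^{C_3}$ with $C_3$ large. For $|\tau|\ge\tau_0$, each integration by parts against a tame function gains a factor $N^{-\kappa}$. After finitely many integrations, $N\rho_1^{\rm sm}$ and $N^2\rho_2^{\rm sm}$ contribute $O(1)$. This proves the claim about the mean. It also gives

$$
K_c(\tau)=\mathcal E(\chi)+\iint\chi(z)\chi(w)\big[1-\cos\tau\cdot(z-w)\big]\rho^{\rm loc}\,d^2z\,d^2w+O(1),\tag{C1}
$$

where

$$
\mathcal E(\chi)=\mathbb E\sum_j\chi(z_j)^2-\iint\chi(z)\chi(w)\rho^{\rm loc}\,d^2z\,d^2w
$$

does not depend on $\tau$. By (B2) and $1-\cos x\le\min(2,x^2)$, the integral in (C1) equals

$$
N\int\chi^2\,\frac{\pi a}q\big(1-e^{-|\tau|^2/4Nq}\big)\,d^2z+O\big(\Lambda^CN^{-1/2}\min(|\tau|^2,N)\big).\tag{C2}
$$

Girko's formula and Lemma 1(d) give $K_c(\tau)\le\Lambda^C$ for $|\tau|\le\tau_0$. This proves (11) in that range. Evaluating (C1) at $|\tau|=\tau_0$ gives the screening sum rule

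$$
|\mathcal E(\chi)|\le\Lambda^C.\tag{C3}
$$

It remains to identify $a$. Girko's formula and Lemma 1(a) give

$$
\mathbb E\sum_j\chi(z_j)^2=\frac N\pi\int\chi^2q\,d^2z+O(\Lambda^CN^{2/3}).
$$

Together with (C3) and (B2), this shows that every real tame $\chi$ supported in $\mathcal B$ satisfies

$$
\int\chi^2\Big(\frac{\pi a}q-\frac q\pi\Big)d^2z=O(\Lambda^CN^{-1/3}).\tag{C4}
$$

Put $u=|\tau|^2/4N$ and $\tilde\chi=\chi\,[(1-e^{-u/q})/(1-e^{-u})]^{1/2}$. This filter is tame uniformly in $u$, because every derivative of positive order of $v\mapsto\log(1-e^{-e^v})$ is bounded. Applying (C4) to $\tilde\chi$ lets us replace $\pi a/q$ by $q/\pi$ in (C2), with error $O(\Lambda^CN^{-1/3}\min(|\tau|^2,N))$. Equations (C1)–(C3) now give (11). $\square$

## D. Overlap of approximate eigenvectors

**Lemma 3.** *Let $\|A\|,|z_1|,|z_2|\le\Lambda$ and $N^{-1/3}\le\eta\le1$. Suppose that $|\omega(A-z_a)^2-\omega^2|\le\eta$ for $a=1,2$ and a common $\omega\in[1/\Lambda,1]$. Let $\Theta$ be the supremum of $|u_2^*u_1|$ over unit vectors with $|(A+G-z_a)u_a|\le\eta$, or zero if there is no such pair. Then*

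$$
\mathbb E\,\Theta\le\frac{\Lambda^C\eta^{1/8}}{|z_1-z_2|}.
$$

*Proof.* Use the notation $A_a,\psi_a,\delta$ of Appendix B, and put $T_a=A_a+G$. Let $\theta_0=\Lambda^{C_4}\eta^{1/8}/|\delta|$ with $C_4$ large. Then $\theta_0\ge8\eta^{1/8}$, and we may assume $\theta_0<1$. Write $\hat u=u/|u|$ and define

$$
I=\Big(\frac N\pi\Big)^{2N}\iint_{1\le|u_a|\le N,\ |\hat u_2^*\hat u_1|\ge\theta_0}e^{-N|T_1u_1|^2-N|T_2u_2|^2}\,du_1\,du_2 .
$$

We show that a large overlap forces $I$ to exceed its mean by an exponential factor.

*Lower bound.* By (A1), Lemma 1(a) and Markov's inequality, outside an event of probability $C\sqrt\eta$ we have

$$
\operatorname{tr}(T_a^*T_a+\eta^2)^{-1}\le\eta^{-3/2},\qquad F_\eta(T_a)\le N\psi_a+CN\eta\qquad(a=1,2).
$$

The Gaussian measure with precision $N(T_a^*T_a+\eta^2)$ then gives mass at least $3/4$ to the centered ball of radius $2\eta^{-3/4}$.

Suppose that $\Theta\ge2\theta_0$, attained at $u_1^0,u_2^0$. Translate the ball by $\eta^{-7/8}u_a^0$. Since the ball is symmetric, its mass decreases by at most the factor $e^{-2N\eta^{1/4}}$. Vectors in the translated ball satisfy $|\hat u_a-u_a^0|\le4\eta^{1/8}$, so the product of the two balls lies in the domain of $I$. Hence

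$$
I\ge\exp\big\{-N(\psi_1+\psi_2)-CN\eta^{1/4}\big\}.\tag{D1}
$$

*Upper bound on the mean.* Put $r_a=|u_a|$, $\theta=\hat u_2^*\hat u_1$ and $\mathbf A=A_1\oplus A_2$, and let

$$
\Sigma=\begin{pmatrix}1&\theta\\\bar\theta&1\end{pmatrix},\qquad\hat\Sigma=\Sigma+\operatorname{diag}(r_1^{-2},r_2^{-2}).
$$

For uniform directions, $\theta$ has density $\frac{N-1}\pi(1-|\theta|^2)^{N-2}$. Given $\theta$, we can write $(\hat u_1,\hat u_2)=\Sigma^{1/2}V$ with $V$ a uniform orthonormal pair. The average over $G$ of the integrand is

$$
(r_1r_2)^{-2N}(\det\hat\Sigma)^{-N}e^{2N\omega^2}e^{-N\langle V,\mathcal QV\rangle},\qquad
\mathcal Q=\omega^2+\Sigma^{1/2}\mathbf A^*\hat\Sigma^{-1}\mathbf A\Sigma^{1/2}.
$$

Here $\|\mathcal Q\|\le N^C$. The radial integrals and the prefactor of $I$ contribute at most $N^2e^{2N}$. We bound the average over $V$ by (A5). Sylvester's identity and $\hat\Sigma\ge\Sigma$ give

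$$
(\det\hat\Sigma)^N\det\mathcal Q=\det(\omega^2\hat\Sigma+\mathbf A\Sigma\mathbf A^*)\ge\det(1-|\theta|^2\mathcal C\mathcal C^*)\prod_a\det(\omega^2+A_aA_a^*),
$$

where

$$
\mathcal C=(\omega^2+A_1A_1^*)^{-1/2}(\omega^2+A_1A_2^*)(\omega^2+A_2A_2^*)^{-1/2}.
$$

The singular values of $\mathcal C$ are the cosines of the angles between the two subspaces $\{(\omega v,A_a^*v)\}$. The map $(x,y)\mapsto\omega y-A_2^*x$ has norm at most $3\Lambda$. It vanishes on the second subspace and equals $-\omega\bar\delta v$ on the first. Therefore $\|\mathcal C\|^2\le1-\beta$ with $\beta=|\delta|^2/(81\Lambda^6)$. For $|\theta|\ge\theta_0$,

$$
\frac{(1-|\theta|^2)^{N-2}}{(1-(1-\beta)|\theta|^2)^N}\le\beta^{-2}(1-\beta\theta_0^2)^{N-2},
$$

and $\beta^{-2}\le N^C$ because $\theta_0<1$. Finally, concavity in (10) gives $\operatorname{tr}\log(\omega^2+A_aA_a^*)-\omega^2\ge\psi_a-\Lambda^2\eta$. Altogether,

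$$
\mathbb EI\le N^C\exp\big\{-N(\psi_1+\psi_2)+2N\Lambda^2\eta-(N-2)\beta\theta_0^2\big\}.
$$

For large $C_4$, Markov's inequality shows that (D1) has probability at most $e^{-N\eta}$. Thus $\mathbb E\Theta\le2\theta_0+C\sqrt\eta$. $\square$

## E. Early times

We return to the model (3). Fix a closed centered disc $\mathbb D_0$ of radius less than one, whose interior contains $\operatorname{supp}\chi$. Put $s_0=N^{-1/320}$. For $\mu\in[-1,1]$ and $\nu=1-\mu$, define

$$
\begin{aligned}
\Pi_\mu(z,w)=\det\big(1-\mu\,\mathsf C(z,w)\big)&=1-2\mu\operatorname{Re}(z\bar w)+\mu^2(|z|^2+|w|^2-1)\\
&=\mu|z-w|^2+\nu\,(\nu+\mu m_z^2+\mu m_w^2).
\end{aligned}\tag{E1}
$$

Note that $\Pi_{-\mu}(z,w)=\Pi_\mu(z,-w)$.

**Lemma 4.** *Let $U$ be symmetric, with entries in $[0,2\Lambda/N]$ and row sums $1-s$, where $s_0\le s\le1$. Let $B$ be complex Gaussian with variance profile $U$, and put $F^\circ(z)=F_{sm_z}(B-z)$.*

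*(a) With probability at least $1-e^{-\sqrt N}$, we have $\|B\|\le C\sqrt\Lambda$ and, for all $z\in\mathbb D_0$,*

$$
\omega\Big(\frac{B-z}{\sqrt s}\Big)^2=sm_z^2+O(N^{-2/5}),\qquad\partial_{\bar z}\,\psi\Big(\frac{B-z}{\sqrt s}\Big)=z+O(N^{-1/3}).
$$

*(b) For $z,w\in\mathbb D_0$,*

$$
\operatorname{Cov}\big(F^\circ(z),F^\circ(w)\big)=-\sum_{\mu\in\operatorname{spec}U}\log\Pi_\mu(z,w)+O(N^{-1/3}).
$$

*Proof.* Put $\eta=sm_z$ and

$$
H=\begin{pmatrix}0&B\\B^*&0\end{pmatrix},\quad\mathbf Z=\begin{pmatrix}0&z\\\bar z&0\end{pmatrix},\quad\mathbf U=\begin{pmatrix}0&U\\U&0\end{pmatrix},\quad\mathcal G=(H-\mathbf Z-i\eta)^{-1},\quad M=im_z-\mathbf Z .
$$

Let $\mathcal S[Y]$ be the diagonal matrix with entries $\sum_b\mathbf U_{ab}Y_{bb}$. The matrix $M$ is unitary, $\|\mathcal S\|\le1-s$, and

$$
\mathcal G=M-M(H+\mathcal S[M])\mathcal G.\tag{E2}
$$

Gaussian integration by parts gives $\mathbb E\mathcal G-M=M\,\mathbb E\,\mathcal S[\mathcal G-M]\mathcal G$. By the Poincaré inequality, each entry of $\mathcal G$ has standard deviation at most $C\sqrt{\Lambda/N}\,s^{-2}$. Since $\mathcal S[\mathcal G-\mathbb E\mathcal G]$ is diagonal, $x=\|\mathbb E\mathcal G-M\|$ satisfies

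$$
x\le(1-s)x(1+x)+\epsilon,\qquad\epsilon=C\sqrt{\Lambda/N}\,s^{-3}.
$$

The same inequality holds for the profiles $\lambda U$, $0\le\lambda\le1$, each with its own value of $\eta$. At $\lambda=0$ we have $x=0$. Since $\epsilon\ll s^2$, continuity gives $x\le2\epsilon/s$.

(a) The norm bound is the usual net estimate. Gaussian concentration and a net in $z$ show that the normalized traces of the four blocks of $\mathcal G-M$ are $O(N^{-2/5})$, with the required probability.

Let $h(r)=1/\operatorname{tr}((B-z)^*(B-z)+r)^{-1}$. The diagonal blocks give $h(\eta^2)=s(1+O(N^{-2/5}))$. By Cauchy–Schwarz, $h'\ge1$. Hence the equation $h(r)=s$ has a root $r=\eta^2+O(sN^{-2/5})$, and this root is $s\omega^2$. Differentiating (10) gives

$$
\partial_{\bar z}\psi=-\operatorname{tr}\big[(B-z)\big((B-z)^*(B-z)+s\omega^2\big)^{-1}\big].
$$

Replacing $s\omega^2$ by $\eta^2$ costs $O(N^{-2/5}s^{-2})$ and produces the upper right block of $\mathcal G$. This proves (a).

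(b) Let $\mathcal G'$ be the resolvent at $w$ for a copy of $H$ that has correlation $\lambda\in[0,1]$ with $H$. Let $M'$ be the value of $M$ at $w$. Put $D_b=\operatorname{diag}(\mathbf U_{\cdot b})$ and $\mathcal T_{ab}=\mathbb E(\mathcal GD_b\mathcal G')_{aa}$. Since $dF^\circ=\operatorname{Tr}\mathcal G\,dH$, the Gaussian covariance identity gives

$$
\operatorname{Cov}\big(F^\circ(z),F^\circ(w)\big)=\int_0^1\operatorname{Tr}\mathcal T\,d\lambda .
$$

From (E2) and integration by parts,

$$
\mathbb E\,\mathcal GD_b\mathcal G'=MD_b\,\mathbb E\mathcal G'+M\,\mathbb E\,\mathcal S[\mathcal G-M]\mathcal GD_b\mathcal G'+\lambda M\,\mathbb E\,\mathcal S[\mathcal GD_b\mathcal G']\mathcal G'.
$$

Take the entry $(a,a)$. Each row of $M$ has at most two nonzero entries, and $\|D_b\|\le2\Lambda/N$. Each entry of $\mathcal G-M$ and of $\mathcal G'-M'$ is $O(\epsilon/s)$ in $L^2$. With $\mathbf K_{ac}=M_{ac}M'_{ca}$, we obtain entrywise

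$$
\mathcal T=\mathbf{KU}+\lambda\,\mathbf{KU}\,\mathcal T+O(\Lambda N^{-1}\epsilon s^{-3}).
$$

The matrix $\mathbf{KU}$ is $\mathsf C(z,w)\otimes U$ with the signs of the off-diagonal blocks reversed, and so is similar to $\mathsf C\otimes U$. Its absolute row sums are at most $1-s$, because $|z||w|+m_zm_w\le1$. Inverting $1-\lambda\mathbf{KU}$ in $\ell^\infty$ gives

$$
\operatorname{Tr}\mathcal T=\operatorname{Tr}\big[\mathbf{KU}(1-\lambda\mathbf{KU})^{-1}\big]+O(\Lambda\epsilon s^{-4}).
$$

Integration over $\lambda$ proves (b). $\square$

**Proposition 2.** *Put $b_0=10^{-5}$. If $|g|\le1$ and $g$ is supported in $\operatorname{supp}\chi$, then*

$$
\operatorname{Var}\int g(z)F_0(X-z)\,d^2z=-\sum_{\mu\in\operatorname{spec}S}\iint g(z)\overline{g(w)}\log\Pi_\mu(z,w)\,d^2z\,d^2w+O(N^{-b_0}).
$$

*Proof.* The kernel is real and symmetric, so it suffices to treat real $g$. Call the random integral $\mathcal L$, and put $\sigma=1/(2\Lambda)$.

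Let $X_{s_0}$ have variance profile $S_{ij}-s_0/N$. For $0\le s\le s_0$, put $X_s=X_{s_0}+G_{s_0-s}$, where $G_t$ is an independent matrix Brownian motion. We may take $X=X_0$. By (3), each $X_s$ has the law of $Y_s+\sqrt\sigma\,G$, where $Y_s$ is independent of $G$ and has profile $S_{ij}-(\sigma+s)/N$.

Write $\Gamma_s(z)=\Gamma_s(X_s-z)$. In the decomposition of Lemma 1(b), let $\Gamma_s^{\le r}(z)$ be the part with $a_i\le r$. We first show that

$$
\mathbb E\Big\|\int g\,\Gamma_s^{\le r}\,d^2z\Big\|_2^2\le\Lambda^Cr^{1/16}\frac Ns\qquad\text{for }N^{-1/10}\le r\le s_0^{1/4}.\tag{E3}
$$

Apply Lemma 4(a) to $Y_s/\sqrt{1-s}$. It shows that $\omega((Y_s-z)/\sqrt\sigma)^2$ is within $O(N^{-2/5})$ of a function of $|z|$, and that this function has order $\sigma$. For $|z|=|w|$, Lemma 3 therefore applies conditionally on $Y_s$, with $\eta=r/\sqrt\sigma$ and with $\Lambda^2$ in place of $\Lambda$.

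The range of $\Gamma_s^{\le r}(z)$ consists of vectors with $|(X_s-z)u|\le r|u|$. Using Lemma 1(b) and $\min(1,x)\le\sqrt x$, we obtain

$$
\mathbb E\big|\operatorname{Tr}\Gamma_s^{\le r}(w)^*\Gamma_s^{\le r}(z)\big|\le\frac{2N}s\,\mathbb E\Theta\le\frac Ns\,\frac{\Lambda^Cr^{1/16}}{|z-w|^{1/2}}.
$$

Integrate over each circle, and then use Minkowski's inequality in the radius. This proves (E3).

*The last part of the noise is negligible.* The Itô isometry, as in (A2), gives

$$
\mathbb E\operatorname{Var}(\mathcal L\mid X_{s_0})=\frac2N\int_0^{s_0}\mathbb E\Big\|\int g\,\Gamma_s\,d^2z\Big\|_2^2\,ds .
$$

The times $s\le N^{-4}$ contribute $O(\Lambda/N)$, by (A1) and (A3). For the other times, use (E3) with $r=s_0^{1/4}$, together with $\|\Gamma_s-\Gamma_s^{\le r}\|\le1/r$. The total is at most $\Lambda^Cs_0^{1/64}$.

*The conditional mean is a regularized determinant.* Define $F^\circ$ as in Lemma 4, with $B=X_{s_0}$ and $s=s_0$, and put $\mathcal L^\circ=\int gF^\circ\,d^2z$. Its gradient is $\int g\,\Gamma^\circ\,d^2z$. Here $\Gamma^\circ(z)$ has the same singular vectors as $\Gamma_{s_0}(z)$, with $b_i$ replaced by $a_i/(a_i^2+s_0^2m_z^2)$. By the Poincaré inequality,

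$$
\operatorname{Var}\big(\mathbb E[\mathcal L\mid X_{s_0}]-\mathcal L^\circ\big)\le\frac{2\Lambda}N\,\mathbb E\Big\|\int g\,(\Gamma_{s_0}-\Gamma^\circ)\,d^2z\Big\|_2^2 .
$$

Split the singular values at $r=N^{-1/10}$.

- Above $r$, Lemma 1(c) and Lemma 4(a) bound the squared norm of the difference by $CN^{2/3}r^{-2}$. The exceptional event is negligible by Lemma 1(b).
- Below $r$, the squared norm of the part of $\Gamma^\circ$ is at most $CNr^2s_0^{-4}$.
- The remaining part of $\Gamma_{s_0}$ is bounded by (E3).

The variance is therefore at most $\Lambda^CN^{-1/320}$. Combining the two estimates gives $\operatorname{Var}(\mathcal L-\mathcal L^\circ)\le\Lambda^CN^{-1/20480}$.

*Evaluation.* Lemma 4(b) computes $\operatorname{Var}\mathcal L^\circ$. The profile $S-s_0J_N/N$ has the spectrum of $S$, except that the eigenvalue $1$ becomes $1-s_0$. By (E1), restoring this eigenvalue changes the result by $O(\sqrt{s_0})$.

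Also by (E1), $\log\Pi_\mu=-\mu\operatorname{Tr}\mathsf C+O(\mu^2)$ in $L^1(\mathbb D_0^2)$, uniformly in $\mu\in[-1,1]$. Since $\operatorname{Tr}S$ and $\operatorname{Tr}S^2$ are at most $\Lambda$, we have $\operatorname{Var}\mathcal L^\circ\le C\Lambda$. By Cauchy–Schwarz,

$$
|\operatorname{Var}\mathcal L-\operatorname{Var}\mathcal L^\circ|\le\Lambda^CN^{-1/40960}\le N^{-b_0}.\qquad\square
$$

## F. Classical modes: proofs of Theorem 1 and the corollaries

The contribution of an eigenvalue $\mu$ of $S$ is

$$
\mathcal V(\mu,\tau)=-\frac1{16\pi^2}\iint\Delta f_\tau(z)\overline{\Delta f_\tau(w)}\log\Pi_\mu(z,w)\,d^2z\,d^2w=\sum_{n\ge1}c_n(\tau)\mu^n.
$$

The series converges for $|\mu|<1$, since the absolute row sums of $\mathsf C$ are at most one.

Every entry of $\mathsf C$ has the form $\phi(z)\overline{\phi(w)}$. Expanding the trace in (4) therefore expresses $c_n$ as a sum of squared moduli, so $c_n\ge0$. We have $c_1=0$ because $z$ and $\bar z$ are harmonic. Since $\Pi_1=|z-w|^2$, letting $\mu\uparrow1$ gives

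$$
\sum_nc_n(\tau)=\mathcal V(1,\tau)=\frac{\|\nabla f_\tau\|^2}{4\pi}=\frac{|\tau|^2\|\chi\|^2+\|\nabla\chi\|^2}{4\pi}.\tag{F1}
$$

**Lemma 5.** *Let $0\le\mu\le1$, $|\tau|\ge1$ and $x=(1-\mu)|\tau|^2$. For every $k$,*

$$
|\mathcal V(-\mu,\tau)|\le\mathcal V(\mu,\tau)\le C_k\,\mu^2|\tau|^2(1+x)^{-k}.\tag{F2}
$$

*As $|\tau|\to\infty$, uniformly for bounded $x$,*

$$
\mathcal V(\mu,\tau)=|\tau|^2\big(\Psi(\sqrt{2x})+o(1)\big).\tag{F3}
$$

*Proof.* The case $\mu=1$ is (F1). For $\mu<1$, integrate by parts once in each variable and differentiate (E1):

$$
\mathcal V=\frac1{\pi^2}\iint\partial_{\bar z}f_\tau(z)\,\overline{\partial_{\bar w}f_\tau(w)}\;k_\mu\,d^2z\,d^2w,\qquad
k_\mu=-\partial_z\partial_{\bar w}\log\Pi_\mu=\frac{\mu(1-\mu^2)(1-\mu\bar zw)}{\Pi_\mu^2}.
$$

Let $\mu\ge1/2$. On $\mathbb D_0^2$, the function $\Pi_\mu$ is comparable to $|z-w|^2+\nu$, and $|\nabla\Pi_\mu|\le C\Pi_\mu^{1/2}$. Hence $\int|\partial_w^\alpha k_\mu|\,d^2w\le C_\alpha\nu^{-|\alpha|/2}$. Further integrations by parts in $w$ prove the upper bound in (F2).

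Since $c_n\ge0$ and $c_1=0$, we have $\mathcal V(\mu,\tau)\le4\mu^2\mathcal V(1/2,\tau)$ for $\mu\le1/2$. Positivity of the $c_n$ also gives the bound for $-\mu$.

For (F3), substitute $w=z+\sqrt\nu\,\zeta$. As $\nu\to0$,

$$
\nu k_\mu\longrightarrow\frac{2m_z^2}{(|\zeta|^2+2m_z^2)^2},
$$

with domination by $C(1+|\zeta|^2)^{-2}$. The Fourier transform of the limit at frequency $\sqrt\nu\,\tau$ is $\pi a\mathsf K_1(a)$, where $a=m_z\sqrt{2x}$. Since $\partial_{\bar z}f_\tau=(i\tau\chi/2+O(1))e^{i\tau\cdot z}$, this proves (F3). $\square$

Taking $\mu=e^{-x/|\tau|^2}$ in (F3) shows that, under the normalized weights $c_n$, the Laplace transform of $n/|\tau|^2$ converges to $\Psi(\sqrt{2x})/\Psi(0)$. This limit is continuous at zero and vanishes at infinity. This proves the convergence in law stated after (6).

*Proof of Theorem 1.* By (3), the eigenvalue $1$ of $S$ is simple, every other eigenvalue has $|\mu|\le1-1/\Lambda$, and $\sum\mu^2\le\Lambda$. The sum in (5) equals $\sum_{\mu\ne1}\mathcal V(\mu,\tau)$.

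First let $|\tau|\le N^{b_0/8}$. Girko's formula and Proposition 2 give

$$
K_c(\tau)=\sum_{\mu\in\operatorname{spec}S}\mathcal V(\mu,\tau)+O(N^{-b_0/2}).
$$

By (F1), $\mathcal V(1,\tau)=K_{\rm Gin}(\tau)+O(|\tau|^4/N)$. Since $K_{\rm Gin}$ is bounded below by a positive constant, (5) follows.

Now let $|\tau|\ge N^{b_0/8}$. By (F2), the sum over $\mu\ne1$ is $O(1/N)$. Write $X=Y+\sqrt\sigma\,G$ with $\sigma=1/(2\Lambda)$, and condition on $Y$ in the event of Lemma 4(a). The complementary event contributes $O(N^2e^{-\sqrt N})$.

Theorem 2 applies to $A=Y/\sqrt\sigma$, with filter $\chi(\sqrt\sigma\,\cdot)$, time $\sqrt\sigma\,\tau$, and $\Lambda^2$ in place of $\Lambda$. The function $\partial_{\bar z}\psi((Y-z)/\sqrt\sigma)-z$ is tame and is $O(N^{-1/3})$ on $\mathbb D_0$. By interpolation, its first derivatives are $O(\Lambda^CN^{-1/6})$ on $\operatorname{supp}\chi$. Thus $q=\sigma(1+O(\Lambda^CN^{-1/6}))$ on the rescaled support, and (11) gives

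$$
\operatorname{Var}\Big(\sum_jf_\tau(z_j)\,\Big|\,Y\Big)=K_{\rm Gin}(\tau)\big(1+O(\Lambda^CN^{-1/6})\big)+O(\Lambda^C).
$$

The conditional mean is $O(1)$, again by Theorem 2. In this range $K_{\rm Gin}\ge cN^{b_0/4}$, so the law of total variance proves (5) for small $\kappa$. $\square$

*Proof of Corollary 1.* By (F2) and $\gamma\ge1/\Lambda$, the sum in (5) is at most $C_k\Lambda^2(\gamma|\tau|^2)^{1-k}$. Taking $k$ large proves the first statement.

For the second, all modes contribute nonnegatively. By (F3), the mode $\mu=1-\gamma$ contributes at least $c|\tau|^2$, while $K_{\rm Gin}\le C|\tau|^2$. $\square$

*Proof of Corollary 2.* The profile (7) satisfies (3). Apart from $1$ and zeros, its eigenvalues are

$$
\mu_j=(1-N^{-\kappa})\Big(1-D\sum_{i=1}^d\big(1-\cos(2\pi j_i/L)\big)\Big)\ge0,\qquad0\ne j\in\mathbb Z^d\cap(-L/2,L/2]^d.
$$

We always have $1-\mu_j\ge c|j|^2/L^2$. For $|j|=o(L)$ we have $2(1-\mu_j)=(1+o(1))D(2\pi|j|/L)^2$.

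Suppose that $|\tau|/L$ stays bounded. Use (F3) for $|j|\le RL/|\tau|$ and (F2) for the other modes, and then let $R\to\infty$. The resulting error is $o\big(|\tau|^2(1+(L/|\tau|)^d)\big)$, which is negligible compared with the bracket in (8).

Suppose instead that $|\tau|/L\to\infty$. The sums in (5) and (8) are then both $O(L^4/|\tau|^2)=o(K_{\rm Gin})$. Passing to subsequences proves (8) in general.

For $|\tau|\ll L$, the sum in (8) is a Riemann sum. The representation $a\mathsf K_1(a)=\int_0^\infty e^{-u-a^2/4u}\,du$ gives

$$
\int_{\mathbb R^d}|a|\,\mathsf K_1(|a|)\,da=(4\pi)^{d/2}\,\Gamma(1+d/2),
$$

and (9) follows. $\square$
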